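\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Partially Specified Spatial Autoregression with an Arbitrary Regression Function: Minimax Rates under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semiparametric methods for the spatial autoregressive model recover the spatial parameter by approximating the regression function with local polynomials, splines or a neural network. We show that no such approximation is needed when the errors are heavy tailed. We observe one cross-section of $n$ locations, each with its own unknown mean. The means are bounded but otherwise arbitrary, and the errors are independent with a common unknown distribution of tail index $\nu>2$. We prove that the minimax rate for the spatial parameter is $n^{-1/2}(\log n/\log\log n)^{\nu/2-1}$. It is attained by an estimator that uses no covariates, no instruments and no knowledge of $\nu$. This estimator is asymptotically normal and gives uniformly valid confidence intervals. If the errors are known to have a Student $t$ distribution, the minimax rate is $n^{-1/2}(\log\log n)^{\nu/2-1}$. With normal errors, no estimator converges uniformly faster than $1/\log n$.
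\end{abstract}

\section{Introduction}

Outcomes in neighboring regions can resemble each other for two reasons. One region may influence the next, or the two may share conditions that the analyst has failed to model. Separating these explanations is a basic difficulty in the study of spatial and social interaction (Manski \cite{manski}). The spatial autoregressive (SAR) model assigns the first to a parameter $\rho$ and the second to a regression function $g$:
\begin{equation}\label{psar}
y_s=\rho\sum_{j=1}^n w_{sj}y_j+g(x_s)+\eps_s,\qquad s=1,\dots,n.
\end{equation}
For linear $g$, likelihood methods were developed by Ord \cite{ord} and Lee \cite{lee}, and Robinson \cite{robinson} adapted them to an unknown error density. A misspecified $g$, however, leaves spatial structure in the residuals, and this is easily mistaken for interaction (McMillen \cite{mcmillen}).

The usual remedy is a more flexible $g$. In the partially specified model, Su and Jin \cite{sujin} use local polynomials and Zhang and Yang \cite{zhang} use a sieve. Wang and Andrews \cite{wa} use a neural network, on the grounds that networks can approximate any Borel function. They also allow non-Gaussian errors, and they fit a $t$ distribution to U.S. election returns. Their limit theory concerns a correctly specified network of fixed size and a known error density. More recently, Geniaux \cite{geniaux} has treated additive models on a fixed spline basis, and has documented how a flexible spatial surface competes with the autoregressive term. All of these results require that $g$ can be estimated. This fails when $g$ is too irregular or when some of its arguments are unobserved.

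This paper shows that heavy tails, the second feature of the model in \cite{wa}, make it unnecessary to estimate $g$. We treat $g(x_1),\dots,g(x_n)$ as $n$ unrelated unknown numbers with a known bound. There is one observation for each of them, so none can be estimated consistently, and their spatial pattern may imitate an autoregression. Nevertheless $\rho$ can be estimated at the parametric rate up to a logarithmic factor, and we find the exact order of that factor. Table \ref{rates} gives the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Error distribution & Minimax rate for $\rho$ & \\ \midrule
Unknown, tail index $\nu>2$ & $n^{-1/2}(\log n/\log\log n)^{\nu/2-1}$ & Theorems \ref{clt} and \ref{lower}\\
Student $t(\nu)$, known, $\nu>2$ & $n^{-1/2}(\log\log n)^{\nu/2-1}$ & Theorem \ref{student}\\
Normal, known & no faster than $1/\log n$ & Proposition \ref{normal}\\ \bottomrule
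\end{tabular}
\caption{Estimation of $\rho$ when the regression function is bounded and otherwise arbitrary.}
\label{rates}
\end{table}

Several of the ingredients have a history. Identification through non-normality goes back at least to Reiers{\o}l \cite{reiersol}. Extreme observations have been used to reveal causal structure despite hidden confounding by Gnecco, Meinshausen, Peters and Engelke \cite{gnecco}, Leimenstoll and Schienle \cite{ls} and Bodik and Thams \cite{bodik}. We also rely on large errors. To come close to the parametric rate, though, we must use errors of only logarithmic size, where the confounding is far from negligible, and remove the resulting bias.

Mackey, Syrgkanis and Zadik \cite{msz} and Jin, Mackey and Syrgkanis \cite{jms} use non-Gaussian noise to make an estimating equation insensitive, to a high order, to the error of a first-stage fit. Bonhomme \cite{bonhomme} and Bonhomme, Jochmans and Weidner \cite{bjw} eliminate fixed effects, exactly or to a high order, when the likelihood is known. Our main result has neither a first-stage fit nor a known likelihood. The closest minimax result we know is that of Kotekal \cite{kotekal}, who uses about $\log n/\log\log n$ cumulants to estimate a Gaussian variance under arbitrary bounded means; the optimal rate there is logarithmic. The ratio of Fourier transforms that we use is familiar from measurement error models (Li and Vuong \cite{livuong}). Our lower bounds follow the general plan of building priors from polynomial approximation, as in Cai and Low \cite{cailow}.

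Sections 2 and 3 give the model and the estimator, and Section 4 discusses identification. Section 5 establishes consistency, asymptotic normality and the matching lower bound. Section 6 treats Student $t$ errors.

\section{Model Specification}

Put $m_s=g(x_s)$. In matrix form, model (\ref{psar}) is
\begin{equation}\label{model}
Y=\rho WY+m+\boldsymbol{\eps}.
\end{equation}
The vector $m$ is nonrandom. Random covariates, whether observed or not, are covered by conditioning, provided they are independent of the errors. The parameter satisfies $|\rho|\le\bar\rho$ for a known $\bar\rho\in(0,1)$.

The locations are the vertices of an undirected graph without loops. Location $s$ has $d_s$ neighbors, where $1\le d_s\le\bar d$. We set $w_{sj}=1/d_s$ if $j$ is a neighbor of $s$, and $w_{sj}=0$ otherwise. This includes row standardized rook, bishop and queen contiguity, on a lattice or on an irregular map.

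Since $d_s(W^j)_{st}=d_t(W^j)_{ts}$, every power of $W$ has row sums one and column sums at most $\bar d$. Hence
\[
G=W(I-\rho W)^{-1}=\sum_{j\ge0}\rho^jW^{j+1}
\]
has bounded absolute row and column sums, and so bounded spectral norm. A diagonal similarity makes $W$ symmetric. The $(s,s)$ entry of a function of $W$ is therefore the integral of that function against a probability measure on $[-1,1]$, whose second moment is $(W^2)_{ss}\ge1/\bar d$. Applying this to $t^2/(1-\rho t)$ and $(1-rt)/(1-\rho t)$ gives
\begin{equation}\label{diag}
(WG)_{ss}\ge\frac1{2\bar d},\qquad 1-(r-\rho)G_{ss}\ge\frac{1-\bar\rho}{2}\quad\text{for }|r|\le\bar\rho .
\end{equation}

For a trial value $r$, define the filtered data and their spatial lag,
\[
u(r)=(I-rW)Y,\qquad z(r)=Wu(r).
\]
We write $u=u(\rho)=m+\boldsymbol\eps$, $z=z(\rho)$, $v=WY=Gu$ and $\mu=Wm$. Then
\begin{equation}\label{filter}
u(r)=u-(r-\rho)v,\qquad z(r)=z-(r-\rho)Wv .
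\end{equation}

\section{Estimating Function}

We work under the following assumptions.

\begin{ass}\label{aW}
$W$ and $\rho$ are as in Section 2, with $\bar d$ and $\bar\rho$ fixed.
\end{ass}

\begin{ass}\label{am}
There are a known constant $B\ge1$ and a known set $\cS$ of $N\ge n/B$ locations such that $|m_s|\le B$ whenever $s$ is in $\cS$ or is adjacent to $\cS$. Moreover $\sum_{s=1}^nm_s^2\le nB^2$.
\end{ass}

\begin{ass}\label{ae}
The errors are independent copies of a variable $\eps$ with mean zero and variance $\sigma^2\le B^2$. For some $\nu>2$ and $C_0\ge1$,
\[
C_0^{-1}x^{-\nu}\le P(|\eps|>x)\le C_0x^{-\nu},\qquad x\ge1 .
\]
\end{ass}

The main case of Assumption \ref{am} is $\max_s|m_s|\le B$, with $\cS$ containing all locations. The set $\cS$ is there to accommodate unbounded regressors. In the model of \cite{wa}, $g$ is a linear function plus a bounded network, the parameter space is compact, and the covariates are ergodic with finite variance. Let $\cS$ consist of the locations whose own covariates, and those of their neighbors, lie in a large fixed ball. For large $B$, Assumption \ref{am} then holds with probability tending to one.

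Assumption \ref{ae} requires neither symmetry nor a density. The distribution of $\eps$, including $\nu$ and $C_0$, is unknown.

Let $\mathcal P_n$ be the class of models that satisfy Assumptions \ref{aW}--\ref{ae} with given $\bar d,\bar\rho,B,\nu,C_0$. Positive constants $c$ and $C$ depend only on these five numbers. All order symbols are uniform over $\mathcal P_n$, and $n$ is always taken large. We write $\av{X_s}=N^{-1}\sum_{s\in\cS}X_s$.

The estimator is built from a smooth signed indicator of the tails. Let
\[
M=\lceil\log n/\log\log n\rceil,\qquad K=4BM,
\]
and define
\[
k(x)=c_n\left(\frac{\sin^2(x/K)}{x/K}\right)^{2M},\qquad \kappa(x)=\int_{x/K}^{x}k(y)\,dy,
\]
where $c_n$ is chosen so that $\int k=2$. The function $k$ is even and entire of exponential type $4M/K=1/B$. By the Paley--Wiener theorem, $\tilde k(\omega)=(2\pi)^{-1}\int k(x)e^{-i\omega x}dx$ vanishes outside $\Omega=[-1/B,1/B]$. Put
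\[
\lambda(\omega)=\frac{\tilde k(\omega)-\tilde k(K\omega)}{i\omega},\qquad L(h)=\int_\Omega\lambda(\omega)h(\omega)\,d\omega .
\]
Fourier inversion gives $\kappa(x)=L(e^{i\omega x}-1)$. Since $\lambda$ is odd,
\begin{equation}\label{Lkappa}
L(e^{i\omega x})=\kappa(x).
\end{equation}
Note that $L(h)$ is real whenever $h(-\omega)=\overline{h(\omega)}$.

Let $\varphi_\pi$ denote the characteristic function of a probability measure $\pi$ on $[-B,B]$. Our estimating function is
\begin{equation}\label{T}
T(r)=\inf_{\pi}\ \sup_{|y|\le B}L\big(e^{i\omega y}\varphi_\pi\hat H_r\big),
\qquad
\hat H_r(\omega)=\frac{\av{z_s(r)e^{i\omega u_s(r)}}}{\av{e^{i\omega u_s(r)}}},
\end{equation}
where the infimum is over all such $\pi$. Let $\delta_n=\exp(-\sqrt{\log n})$. This sequence is eventually smaller than any negative power of $K$ and larger than any negative power of $n$. The estimation steps are as follows.

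\begin{itemize}
\item Step 1: Let $\tilde\rho$ minimize $\max_{s\in\cS}|u_s(r)z_s(r)|$ over $|r|\le\bar\rho$.
\item Step 2: Let $\hat\rho$ minimize $|T(r)|$ over $|r-\tilde\rho|\le\delta_n$.
\item Step 3: Compute the standard error $\hat s_n=(\hat V/N)^{1/2}/\hat D$, where $\bar z=\av{z_s(\hat\rho)}$ and
\[
\hat V=\av{(z_s(\hat\rho)-\bar z)^2\kappa^2(u_s(\hat\rho))},\qquad
\hat D=\frac{T(\hat\rho-\delta_n)-T(\hat\rho+\delta_n)}{2\delta_n}.
\]
\end{itemize}
Ties are resolved by taking the smallest minimizer. If a denominator vanishes, set $\hat\rho=\tilde\rho$ and $\hat s_n=1$. The proofs show that this has probability tending to zero.

\section{Model Identification}

A bound on the means is of little use by itself, as the normal case shows.

\begin{prop}\label{normal}
Let Assumption \ref{aW} hold and let the errors be $N(0,1)$. Then
\[
\inf_{\check\rho}\ \sup_{|\rho|\le\bar\rho,\ \|m\|_\infty\le B}P\big(|\check\rho-\rho|\ge c/\log n\big)\ge1/4,
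\]
where the infimum is over all estimators.
\end{prop}

\begin{proof}
Let $\tau^2=B^2/(8\log n)$ and $\Sigma_r=(1+\tau^2)(I-rW)(I-rW)'-I$. Since $\|\Sigma_r-\tau^2I\|\le C|r|$, the eigenvalues of $\Sigma_r$ lie in $[0,2\tau^2]$ for $r\in\{0,c\tau^2\}$. For either value, take $\rho=r$ and draw $m$ from $N(0,\Sigma_r)$. In both cases $Y\sim N(0,(1+\tau^2)I)$ and $P(\|m\|_\infty>B)\le2/n$. No estimate is at distance less than $c\tau^2/2$ from both values. So the worst-case probability of an error of at least this size is at least $1/2-2/n$.
\end{proof}

We now explain how (\ref{T}) removes the unknown quantities. Let $\varphi$ be the characteristic function of $\eps$. Let $\pi_0$ be the empirical distribution of $\{m_s:s\in\cS\}$, and write $\varphi_0=\varphi_{\pi_0}$. On $\Omega$ we have
\begin{equation}\label{denom}
\operatorname{Re}\varphi\ge1-\sigma^2\omega^2/2\ge1/2,\qquad\operatorname{Re}\varphi_0\ge\cos1 .
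\end{equation}
Because $w_{ss}=0$, the variables $z_s$ and $u_s$ are independent. At $r=\rho$, the expectations of the numerator and denominator of $\hat H_r$ therefore share the factor $\varphi$. Their ratio is
\[
H=\av{\mu_s\eta_s},\qquad\text{where }\eta_s(\omega)=e^{i\omega m_s}/\varphi_0(\omega),
\]
which is free of the error distribution. By (\ref{Lkappa}),
\begin{equation}\label{bias}
L(e^{i\omega y}\varphi_0H)=\av{\mu_s\kappa(y+m_s)} .
\end{equation}
The function $\kappa$ has a zero of high order at the origin, so (\ref{bias}) is negligible for every configuration of the means. The factor $\varphi_0$ is unknown, but the minimum and maximum in (\ref{T}) make it unnecessary to estimate it.

\begin{lem}\label{sandwich}
Let $t_r(y)=L(e^{i\omega y}\varphi_0\hat H_r)$. Then
\[
\inf_{|y|\le B}t_r(y)\le T(r)\le\sup_{|y|\le B}t_r(y).
\]
\end{lem}

\begin{proof}
For the upper bound, choose $\pi=\pi_0$ in (\ref{T}). For the lower bound, fix $\pi$ and bound the supremum over $y$ from below by the average with respect to $\pi_0$. That average is $L(\varphi_0\varphi_\pi\hat H_r)=\int t_r\,d\pi$.
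\end{proof}

When $r\ne\rho$, the lag $z_s(r)$ contains a multiple of $\eps_s$. This introduces the function
\[
\ell(\omega)=\E(\eps e^{i\omega\eps})/\varphi(\omega)
\]
into $\hat H_r$. For normal errors $\ell$ is linear, and $L$ hardly detects it. Under Assumption \ref{ae} it has only finitely many derivatives at zero, and we shall see that $L(\ell)$ has order $K^{1-\nu}$.

\section{Asymptotic Results}

\subsection{Preliminary}

Fix a non-integer $p$ with $\max(2,\nu-1)<p<\nu$, so that also $2p>\nu$. Put $\theta=\min(p-2,1)$. Let $C^p$ be the H\"older space of order $p$ on $\Omega$. Since $\E|\eps|^p\le C$, the function $\varphi$ is bounded in $C^p$. By (\ref{denom}), so are $1/\varphi$, $\varphi_0$, $H$ and $\eta_s$ for $s\in\cS$.

\begin{lem}\label{kernel}
The function $\kappa$ is odd and Lipschitz with a bounded constant, and $0\le\kappa\le1$ on $[0,\infty)$. Moreover:
\begin{itemize}
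\item[(a)] $|\kappa(x)|\le C/n$ for $|x|\le2B$, and $|\kappa(x)|\le Ce^{-cK}$ for $|x|\le K/2$;
\item[(b)] $\int|\lambda|\le C\log K$ and $\int|\omega\lambda(\omega)|\,d\omega\le CK^{-1/4}$;
\item[(c)] $\E\kappa^2(\eps)\asymp\E|\kappa(\eps)|\asymp K^{-\nu}$ and $\E\,\eps\kappa(\eps)\asymp K^{1-\nu}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $q(y)=\sin^2y/|y|$. Then $q(y)\le\min(|y|,1/|y|)$, and $q^*=\max q\ge q(1)>0.7$. As $q$ is smooth at its maximum, $\int(q/q^*)^{2M}\ge cM^{-1/2}$. Hence
\[
0\le k(x)\le CK^{-1/2}\{q(x/K)/q^*\}^{2M}.
\]
The first assertions follow, since $k$ is even with integral two. It also follows that the integral of $(1+|x|)k(x)$ outside $K/2\le|x|\le2K$ is at most $Ce^{-cK}$. For $|x|\le2B$ we have $q(x/K)/q^*\le1/M$, and $M^{-2M}=n^{-2+o(1)}$. This proves (a), and shows that $\kappa\ge1/2$ on $[2K,K^2/2]$. Part (c) now follows from Assumption \ref{ae}.

The bounds $|\tilde k|\le C$ and $|\tilde k'|\le CK$ give $|\lambda(\omega)|\le C\min(K^2,1/|\omega|)$, which is enough for the first part of (b). For the second, Plancherel's theorem gives
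\[
\int|\omega\lambda|\le2\int_\Omega|\tilde k|\le C\|k\|_2\le C\|k\|_\infty^{1/2}\le CK^{-1/4}.\qedhere
\]
\end{proof}

The next lemma shows that a smooth factor inside $L$ acts almost as its value at zero.

\begin{lem}\label{mult}
Let $h$ be bounded in $C^p$, and put $R_h(x)=L(he^{i\omega x})-h(0)\kappa(x)$. Uniformly over such $h$,
\[
\E|R_h(\eps)|^2=o(K^{-\nu}),\qquad L(h)=o(K^{1-\nu}),\qquad
L(h\ell)=h(0)\,\E\,\eps\kappa(\eps)+o(K^{1-\nu}).
\]
\end{lem}

\begin{proof}
We first show that
\begin{equation}\label{Rbound}
|R_h(x)|\le CK^{-p}\log K+CK^{-1/4}1\{|x|>K/4\}.
\end{equation}
For every $x$, Lemma \ref{kernel}(b) gives $|R_h(x)|\le\int|\lambda||h-h(0)|\le CK^{-1/4}$.

Now let $|x|\le K/4$. Extend $h$ to a function supported in $2\Omega$ with bounded H\"older norm. Let $h_K$ be its convolution with $K\vartheta(K\cdot)$, where $\vartheta$ is a Schwartz function whose Fourier transform equals one near zero and vanishes outside $[-1/4,1/4]$. All moments of $\vartheta$ of positive order vanish, so Taylor's theorem gives $\|h-h_K\|_\infty\le CK^{-p}$. Also $h_K(\omega)=\int_{-K/4}^{K/4}\zeta(y)e^{i\omega y}dy$ with $|\zeta|\le C$. By (\ref{Lkappa}) and Lemma \ref{kernel},
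\[
|L(he^{i\omega x})|\le CK^{-p}\log K+C\int_{-K/4}^{K/4}|\kappa(x+y)|\,dy\le CK^{-p}\log K .
\]
Since $|\kappa(x)|\le Ce^{-cK}$, this proves (\ref{Rbound}).

The first claim follows from (\ref{Rbound}) because $2p>\nu$. The second follows because $L(h)=R_h(0)$ and $p>\nu-1$. For the third, Fubini's theorem gives
\[
L(h\ell)=h(0)\,\E\,\eps\kappa(\eps)+\E\,\eps R_{h/\varphi}(\eps).
\]
By (\ref{Rbound}), the last term is $O(K^{-p}\log K+K^{3/4-\nu})$.
\end{proof}

We will twice use the Sobolev inequality on a fixed interval,
\begin{equation}\label{sobolev}
\sup|F|^2\le C\int(|F|^2+|F'|^2).
\end{equation}
Finally, put $b_s=1+|(Gm)_s|+|(WGm)_s|$. Assumption \ref{am} implies that $\av{b_s^2}\le C$. For $s\in\cS$, Minkowski's inequality bounds the $L^p$ norms:
\begin{equation}\label{moments}
\|u_s\|_p+\|z_s\|_p\le C,\qquad\|v_s\|_p+\|(Wv)_s\|_p\le Cb_s .
\end{equation}

\subsection{Consistency Results}

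We begin with a uniform law of large numbers near $\rho$.

\begin{lem}\label{ulln}
Let $X_s(r)$ be one of $1$, $z_s(r)$, $v_s$, $(Wv)_s$, $z_s(r)v_s$ and $z_s(r)^2$. Let $F$ be a function, possibly depending on $n$, whose supremum norm and Lipschitz constant are at most $C$. Then
\[
\sup_{|\omega|\le1,\ |r-\rho|\le3\delta_n}
\big|\av{X_s(r)F(\omega u_s(r))}-\E\av{X_s(\rho)F(\omega u_s)}\big|=O_p(\delta_n^\theta).
\]
\end{lem}

\begin{proof}
Write $X_s=X_s(\rho)$. By (\ref{filter}) and (\ref{moments}), replacing $X_s(r)$ by $X_s$ changes the average by $O_p(\delta_n)$. H\"older's inequality gives
\[
\av{\E|X_s|(|u_s|+|v_s|)^\theta}\le C,\qquad\av{\E|X_s|^{1+\theta/2}}\le C .
\]
Since $|F(x)-F(y)|\le C|x-y|^\theta$, we may set $r=\rho$ and restrict $\omega$ to a grid of mesh $\delta_n$, at a cost of $O_p(\delta_n^\theta)$. The grid has $n^{o(1)}$ points. It is therefore enough to show that, for each $\omega$, the centered average has $L^1$ norm $O(n^{-c})$.

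Replace $G$ in $v=Gu$ by the terms $j\le\log n/\{4\log(\bar d+1)\}$ of its series. The omitted part has spectral norm $O(n^{-c})$. By the Cauchy--Schwarz inequality the average changes by $O(n^{-c})$ in $L^1$, and the moment bounds above remain valid. Each summand is now independent of all but $O(n^{1/2})$ of the others.

Next replace $X_s$ by $X_s1\{|X_s|\le n^{1/8}\}$. This costs $O(n^{-\theta/16})$ in $L^1$. The resulting average has variance $O(n^{-1}n^{1/2}n^{1/4})$, as required.
\end{proof}

A single large error is enough to place the first-step estimator in this neighborhood.

\begin{thm}\label{pilot}
Under Assumptions \ref{aW}--\ref{ae}, $P(|\tilde\rho-\rho|\ge n^{-1/(2\nu)})\to0$ uniformly over $\mathcal P_n$. In particular, $\hat\rho$ is uniformly consistent.
\end{thm}

\begin{proof}
By independence of $u_s$ and $z_s$, we have $\E|u_sz_s|^{3\nu/4}\le C$ for $s\in\cS$. So the criterion of Step 1 is $O_p(n^{4/(3\nu)})$ at $r=\rho$.

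At least $N/2$ locations in $\cS$ have $b_s\le C$. With probability tending to one, one of these has $|\eps_s|>n^{1/\nu}/\log n$. Let $s$ be the first such location. Given $s$, each other error is either unconditioned or conditioned to be small in absolute value, so its mean absolute value is at most $\sigma$. By (\ref{filter}), uniformly in $|r|\le\bar\rho$,
\[
u_s(r)=\{1-(r-\rho)G_{ss}\}\eps_s+O_p(1),\qquad z_s(r)=-(r-\rho)(WG)_{ss}\eps_s+O_p(1).
\]
By (\ref{diag}), with probability tending to one the criterion exceeds $cn^{3/(2\nu)}/\log^2n$ at all $r$ with $|r-\rho|\ge n^{-1/(2\nu)}$. Since $3/2>4/3$, no such $r$ is a minimizer.
\end{proof}

\subsection{Asymptotic Distribution}

Let $c_s=\mu_s-\av{\mu_s}$, and define
\[
D_n=\av{(WG)_{ss}}\E\,\eps\kappa(\eps),\qquad
V_n=\av{\sigma^2/d_s+c_s^2}\E\kappa^2(\eps),\qquad
s_n=\frac{(V_n/N)^{1/2}}{D_n}.
\]
By (\ref{diag}) and Lemma \ref{kernel}(c), $D_n\asymp K^{1-\nu}$ and $V_n\asymp K^{-\nu}$. Thus
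\[
s_n\asymp a_n:=\frac1{\sqrt n}\left(\frac{\log n}{\log\log n}\right)^{\nu/2-1}.
\]

\begin{thm}\label{clt}
Under Assumptions \ref{aW}--\ref{ae}, uniformly over $\mathcal P_n$,
\[
\frac{\hat\rho-\rho}{s_n}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad\frac{\hat s_n}{s_n}\xrightarrow{p}1 .
\]
Hence $\hat\rho-\rho=O_p(a_n)$, and normal confidence intervals based on $\hat s_n$ have asymptotically exact coverage, uniformly over $\mathcal P_n$.
\end{thm}

\begin{proof}
We expand $t_r(y)$, uniformly in $|y|\le B$, and then apply Lemma \ref{sandwich}.

\emph{The value at $\rho$.} Consider the numerator and denominator of $\hat H_\rho$. Their summands, and the $\omega$-derivatives of these summands, have bounded second moments, because $z_s$ and $u_s$ are independent. Each summand is independent of all but a bounded number of the others. By (\ref{sobolev}), the numerator and denominator are within $O_p(n^{-1/2})$ of $H\varphi\varphi_0$ and $\varphi\varphi_0$, uniformly on $\Omega$. Using (\ref{denom}),
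\[
\hat H_\rho=H+\Xi+O_p(n^{-1}),\qquad\Xi=\av{(z_s-H)\eta_se^{i\omega\eps_s}}/\varphi,\qquad\E\,\Xi=0 .
\]
By (\ref{bias}) and Lemma \ref{kernel},
\[
t_\rho(y)=L(e^{i\omega y}\varphi_0\Xi)+O_p(n^{-1}\log K).
\]
Let $h_{s,y}=e^{i\omega(y+m_s)}/\varphi$. We have $h_{s,y}(0)=1$, $z_s=(W\boldsymbol\eps)_s+\mu_s$ and $\mu_s-H(0)=c_s$. Therefore $L(e^{i\omega y}\varphi_0\Xi)=Z_n+\mathcal R(y)$, where
\begin{align*}
Z_n&=\av{\zeta_s},\qquad\zeta_s=\{(W\boldsymbol\eps)_s+c_s\}\kappa(\eps_s),\\
\mathcal R(y)&=\av{(W\boldsymbol\eps)_sR_{h_{s,y}}(\eps_s)+R_{(\mu_s-H)h_{s,y}}(\eps_s)}.
\end{align*}
Since $\av{c_s}=0$, we have $\E Z_n=0$, and hence $\E\mathcal R(y)=0$ for all $y$. Lemma \ref{mult} and local dependence give $\E|\mathcal R(y)|^2=o(K^{-\nu}/n)$. The same bound holds for $\mathcal R'(y)$, which is obtained on replacing $h_{s,y}$ by $i\omega h_{s,y}$. By (\ref{sobolev}),
\begin{equation}\label{value}
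\sup_{|y|\le B}|t_\rho(y)-Z_n|=o_p\big((V_n/N)^{1/2}\big).
\end{equation}

\emph{The limit of $Z_n$.} We have $\av{\E\zeta_s^2}=V_n$ and $\E\zeta_s=O(K^{-\nu})$. For $s\ne j$, conditioning on $(\eps_s,\eps_j)$ gives
\[
|\E\zeta_s\zeta_j|\le C\{\E(1+|\eps|)|\kappa(\eps)|\}^2=O(K^{2-2\nu})=o(V_n).
\]
The $\zeta_s$ have a dependency graph of bounded degree, so $N\operatorname{Var}Z_n/V_n\to1$.

We use Theorem 2.7 of Chen and Shao \cite{chenshao}. Suppose that $N$ centered variables have a dependency graph of bounded degree, that their sum has variance one, and that their $L^{2+\theta}$ norms are at most $\tau$, where $0<\theta\le1$. The theorem states that the Kolmogorov distance from the sum to $N(0,1)$ is $O(N\tau^{2+\theta})$. Here we can take $\tau=C(NV_n)^{-1/2}$, and the distance tends to zero. Thus
\begin{equation}\label{Zclt}
(N/V_n)^{1/2}Z_n\xrightarrow{d}N(0,1).
\end{equation}

\emph{The slope.} Write $e_s=e^{i\omega u_s(r)}$. By (\ref{filter}),
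\[
-\partial_r\hat H_r=\frac{\av{(Wv)_se_s}+i\omega\av{z_s(r)v_se_s}-i\omega\hat H_r\av{v_se_s}}{\av{e_s}} .
\]
We compute the expectations of these averages at $r=\rho$ by separating out $\eps_s$. For any matrix $A$,
\begin{align*}
\E(Au)_se^{i\omega u_s}&=\varphi e^{i\omega m_s}\{(Am)_s+A_{ss}\ell\},\\
\E z_sv_se^{i\omega u_s}&=\varphi e^{i\omega m_s}\{\E z_sv_s+\mu_sG_{ss}\ell\}.
\end{align*}
By Lemma \ref{ulln} and (\ref{denom}), with probability tending to one $\av{e_s}$ stays away from zero for $\omega\in\Omega$ and $|r-\rho|\le3\delta_n$. Uniformly on that set,
\[
-\partial_r\hat H_r=J_0+J_1\ell+O_p(\delta_n^\theta),
\]
where
\begin{align*}
J_0&=\av{\eta_s\big[(WGm)_s+i\omega\{\E z_sv_s-H(Gm)_s\}\big]},\\
J_1&=\av{\eta_s\big[(WG)_{ss}+i\omega(\mu_s-H)G_{ss}\big]}.
\end{align*}
Both functions are bounded in $C^p$, and $J_1(0)=\av{(WG)_{ss}}$. Apply Lemma \ref{mult} to $e^{i\omega y}\varphi_0J_0$ and $e^{i\omega y}\varphi_0J_1$. Uniformly in $y$ and $r$, this gives
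\begin{equation}\label{slope}
-\partial_rt_r(y)=D_n+o(K^{1-\nu})+O_p(\delta_n^\theta\log K)=D_n\{1+o_p(1)\}.
\end{equation}

\emph{Conclusion.} By (\ref{value}), (\ref{slope}) and Lemma \ref{sandwich},
\begin{equation}\label{Texp}
T(r)=Z_n-(r-\rho)D_n\{1+o_p(1)\}+o_p\big((V_n/N)^{1/2}\big)
\end{equation}
uniformly in $|r-\rho|\le3\delta_n$. The function $T$ is continuous there, since the functions of $r$ in (\ref{T}) have a common Lipschitz constant. By Theorem \ref{pilot} and (\ref{Texp}), with probability tending to one $T$ has opposite signs at $\tilde\rho\pm\delta_n$, so that $T(\hat\rho)=0$. The first assertion follows from (\ref{Zclt}) and (\ref{Texp}).

Expansion (\ref{Texp}) also gives $\hat D/D_n\xrightarrow{p}1$. Expanding the square in $\hat V$ and applying Lemma \ref{ulln} with $F=\kappa^2$ and $F=1$,
\[
\hat V=\av{(\sigma^2/d_s+c_s^2)\,\E\kappa^2(m_s+\eps)}+O_p(\delta_n^\theta).
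\]
Finally, $\kappa(m_s+\eps)=\kappa(\eps)+R_h(\eps)$ with $h=e^{i\omega m_s}$. So $\hat V/V_n\xrightarrow{p}1$ by Lemma \ref{mult}.
\end{proof}

\subsection{Lower Bound}

The logarithmic factor in $a_n$ cannot be reduced. We first show that bounded means can imitate a spatial lag whenever $xf(x)$ is close to a combination of small translates of the error density $f$.

\begin{lem}\label{prior}
Let Assumption \ref{aW} hold. Let the errors have a fixed, positive, continuously differentiable density $f$ with mean zero, finite variance and bounded score $\psi=-f'/f$. Put $b=B/(4\bar d)$. Suppose that a signed measure $\gamma=\gamma_n$ on $[-b,b]$ has total variation $\|\gamma\|\le n^{1/5}$ and satisfies
\[
\int\frac{(xf-\gamma*f)^2}{f}\le\Delta_n^2,\qquad\text{where } n^{-1/40}\le\Delta_n\le1 .
\]
Then, with $c$ depending also on $f$,
\[
\inf_{\check\rho}\ \sup_{|\rho|\le\bar\rho,\ \|m\|_\infty\le B}P\Big(|\check\rho-\rho|\ge\frac{c}{\sqrt n\,\Delta_n}\Big)\ge\frac14 .
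\]
\end{lem}

\begin{proof}
Let $\alpha=n^{-1/20}$ and $h=(\gamma*f)/f$. Let $r_1=2c/(\sqrt n\Delta_n)$, with $c\le1/2$ to be chosen. Take a smooth density $q_0$ supported in $[-\alpha,\alpha]$, with $q_0\le C/\alpha$ and $|q_0'|\le C/\alpha^2$. For $0\le r\le r_1$ and each ordered pair of neighbors $(s,j)$, define on $[-2b,2b]^2$
\[
q_{sj}(x,y)=(1-\alpha)q_0(x)q_0(y)+\frac{\alpha}{16b^2}+rw_{sj}\,q_0'(x)\,(\gamma*q_0)(y).
\]
The last term integrates to zero and is at most $Cr_1n^{1/5}\alpha^{-3}\le Cn^{-1/8}=o(\alpha)$ in absolute value. So $q_{sj}$ is a probability density, and $q_{sj}\ge(1-\alpha)q_0\otimes q_0$.

Draw the pairs $(\xi_{sj},\xi'_{sj})$ from $q_{sj}$, independently of each other and of the errors. Set
\[
m_s=\sum_{j:\,w_{sj}>0}(\xi_{sj}+\xi'_{js}).
\]
Then $|m_s|\le B$ and $\E m_s^2\le C\alpha$. The variables
\[
\Upsilon_{sj}=q_0(\xi_{sj})q_0(\xi'_{sj})/q_{sj}(\xi_{sj},\xi'_{sj})
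\]
have mean one and lie in $[0,1/(1-\alpha)]$, so their variances are at most $2\alpha$. Let $Q_r$ be the law of $Y=(I-rW)^{-1}u$, where $u=m+\boldsymbol\eps$.

Take a smooth, compactly supported $F$ with $|F|\le1$. We differentiate $\int F\,dQ_r$ in $r$. Write $\Psi(u)=F((I-rW)^{-1}u)$ and $G=W(I-rW)^{-1}$. Differentiating the matrix and integrating by parts in each $\eps_s$ contributes
\[
\sum_s\E\,\partial_s\Psi(u)(Gu)_s=\E\,\Psi(u)\Big\{\sum_s\psi(\eps_s)(Gu)_s-\operatorname{tr}G\Big\}.
\]
To differentiate the density $q_{sj}$, note that $u$ involves $\xi_{sj}$ and $\xi'_{sj}$ only through $\xi_{sj}+\eps_s$ and $\xi'_{sj}+\eps_j$. Moreover
\[
q_0'*f=-q_0*(\psi f),\qquad\gamma*q_0*f=q_0*(hf).
\]
This density therefore contributes $-w_{sj}\E\,\Psi(u)\psi(\eps_s)h(\eps_j)\Upsilon_{sj}$. Altogether the derivative is $\E\,F(Y)(S_1+S_2+S_3)$, where
\begin{gather*}
S_1=\sum_s\psi(\eps_s)(Gm)_s,\qquad
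S_2=\sum_{s,j}(G-W)_{sj}\psi(\eps_s)\eps_j-\operatorname{tr}G,\\
S_3=\sum_{s,j}w_{sj}\psi(\eps_s)\{\eps_j-h(\eps_j)\Upsilon_{sj}\}.
\end{gather*}

Since $\E\psi(\eps)=0$ and $\E\,\eps\psi(\eps)=1$, we have
\[
\E S_1^2\le Cn\alpha,\qquad\E S_2^2\le C\sum_{s,j}(G-W)_{sj}^2\le Cnr^2.
\]
The terms of $S_3$ are centered and have second moments at most $C(\Delta_n^2+\alpha)$. Terms that belong to disjoint pairs of locations are independent. As $\alpha+r^2\le2\Delta_n^2$, the derivative is at most $C\sqrt n\Delta_n$ in absolute value.

Integrate over $[0,r_1]$ and take the supremum over $F$. For small $c$, the total variation distance between $Q_0$ and $Q_{r_1}$ is at most $1/2$. The two error probabilities of any test between them then sum to at least $1/2$, which gives the result.
\end{proof}

Let $f_\nu$ be the density proportional to $(1+x^2)^{-(\nu+1)/2}$, and write $\|h\|_*^2=\int h^2/f_\nu$. We use the elementary bounds
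\[
f_\nu*f_\nu\le Cf_\nu,\qquad f_\nu(x-y)\le C(1+|y|)^{\nu+1}f_\nu(x).
\]
Suppose that $0\le f\le Cf_\nu$ and $|\Lambda(y)|\le C|y|^{-\nu}1\{|y|>U\}$ for some $U\ge1$. Splitting the convolution at $|y|=|x|/2$ when $|x|>2U$ shows that $|\Lambda*f(x)|\le C(U+|x|)^{-\nu}$. Since $\nu>2$, it follows that
\begin{equation}\label{tail}
\|\Lambda*f\|_*\le CU^{1-\nu/2}.
\end{equation}

\begin{lem}\label{approx}
For each $\nu>2$ there is a smooth symmetric density $f\asymp f_\nu$ with bounded score and the following property. For every $b>0$ and all large $U$, some signed measure $\gamma$ on $[-b,b]$ satisfies
\[
\|\gamma\|\le e^{CU\log U},\qquad\|xf-\gamma*f\|_*\le CU^{1-\nu/2}.
\]
\end{lem}

\begin{proof}
Let $l=\lceil4\nu\rceil+3$, and let $k_0$ be the density proportional to $(\sin x/x)^{2l}$. Let $P_0=e^{-1}\sum_{j\ge0}f_\nu^{*j}/j!$ be the compound Poisson law with jump density $f_\nu$. Put $f=P_0*k_0$. Since $k_0\le Cf_\nu$, $f_\nu^{*j}\le C^jf_\nu$ for $j\ge1$, and $f\ge e^{-1}f_\nu*k_0$, we have $f\asymp f_\nu$.

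The Fourier transform of $f$ vanishes outside $[-2l,2l]$. So $f=f*\vartheta$ for a function $\vartheta$ whose transform is smooth and compactly supported. Integration by parts gives $|\vartheta^{(j)}|\le CA^jf_\nu$ for a constant $A$, and hence
\begin{equation}\label{bern}
|f^{(j)}|\le CA^jf_\nu,\qquad j\ge0 .
\end{equation}
In particular the score is bounded. Differentiating the transform of $f$ gives
\begin{equation}\label{decomp}
xf=(xf_\nu)*f+P_0*(xk_0).
\end{equation}

\emph{Translates by at most $U$.} The characteristic function $\hat k_0$ of $k_0$ is a B-spline. It has $2l-2$ continuous derivatives, is positive on $(-2l,2l)$, and equals a multiple of $(2l-|\omega|)^{2l-1}$ near the ends of this interval. Put $\tau=U^{-1/2}$. Choose a smooth even function $\chi$ that equals one for $|\omega|\le2l-2\tau$ and zero for $|\omega|\ge2l-\tau$, with $j$th derivative $O(\tau^{-j})$.

Let $\Lambda_0$ be the real function with transform $-i\chi\hat k_0'/\hat k_0$. The $j$th derivative of this transform is $O(\tau^{-j-1})$ for $j\le l$. Hence
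\[
|\Lambda_0(x)|\le C\tau^{-1}\min\{1,(\tau|x|)^{-l}\},
\]
which is at most $CU^{-\nu}f_\nu(x)$ for $|x|>U$ by the choice of $l$. The transform of $xk_0-\Lambda_0*k_0$ is $-i(1-\chi)\hat k_0'$. Its derivatives of order $j\le\lceil\nu\rceil+1$ are $O(\tau^{2l-2-j})=O(U^{-\nu})$. So $|xk_0-\Lambda_0*k_0|\le CU^{-\nu}f_\nu$.

Put $\Gamma=(xf_\nu+\Lambda_0)1_{[-U,U]}$. These bounds, together with (\ref{tail}) and (\ref{decomp}), give
\[
\int|\Gamma|\le CU^{3/2},\qquad\|xf-\Gamma*f\|_*\le CU^{1-\nu/2}.
\]

\emph{Translates by at most $b$.} Let $D=\lceil4eAU\rceil$. Take equally spaced nodes $-b=y_0<\dots<y_D=b$ with Lagrange polynomials $L_j$. By the interpolation remainder formula and (\ref{bern}), for $|y|\le U$,
\[
\Big|f(x-y)-\sum_jL_j(y)f(x-y_j)\Big|
\le C\frac{(2AU)^{D+1}}{(D+1)!}U^{\nu+1}f_\nu(x)\le C2^{-D}U^{\nu+1}f_\nu(x).
\]
Let $\gamma$ have mass $\int L_j\Gamma$ at $y_j$. Then $\|\Gamma*f-\gamma*f\|_*$ is exponentially small in $U$. Since $|L_j|\le(UD/b)^D$ on $[-U,U]$, we also have $\|\gamma\|\le e^{CU\log U}$.
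\end{proof}

\begin{thm}\label{lower}
For every $\nu>2$ there is a density with unit variance, satisfying Assumption \ref{ae} for some $C_0=C_0(\nu)$, with the following property. If the errors are known to have this density, then for every $W$ satisfying Assumption \ref{aW},
\[
\inf_{\check\rho}\ \sup_{|\rho|\le\bar\rho,\ \|m\|_\infty\le B}P(|\check\rho-\rho|\ge ca_n)\ge1/4 .
\]
Consequently, $a_n$ is the minimax rate over $\mathcal P_n$ for every $C_0\ge C_0(\nu)$, and $\hat\rho$ attains it for all $\nu>2$ simultaneously.
\end{thm}

\begin{proof}
Rescale the density of Lemma \ref{approx} to unit variance, which changes only the constants. Take $U=c\log n/\log\log n$ with $c$ so small that $\|\gamma\|\le n^{1/5}$. Lemma \ref{prior} with $\Delta_n=CU^{1-\nu/2}$ gives the lower bound. Theorem \ref{clt} gives the upper bound.
\end{proof}

\section{Student \emph{t} Errors}

In their application, Wang and Andrews \cite{wa} take the errors to have a known $t$ distribution. Such knowledge improves the rate, but root-$n$ estimation remains impossible.

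We need one fact about this distribution. By Grosswald \cite{grosswald}, $f_\nu$ is infinitely divisible, with no Gaussian part and with L\'evy density $\Lambda(y)/y$, where
\[
\Lambda(y)=\frac{2\operatorname{sign}(y)}{\pi^2}\int_0^\infty\frac{e^{-|y|t}\,dt}{t\{\mathsf J_{\nu/2}^2(t)+\mathsf Y_{\nu/2}^2(t)\}}
\]
and $\mathsf J$, $\mathsf Y$ are Bessel functions. The denominator has order $t^{1-\nu}$ at zero and order one at infinity. Differentiating the L\'evy--Khintchine formula, we obtain
\begin{equation}\label{levy}
xf_\nu(x)=\int\Lambda(y)\{f_\nu(x-y)-f_\nu(x)\}\,dy,\qquad|\Lambda(y)|\asymp|y|^{-1}(1+|y|)^{1-\nu}.
\end{equation}

\begin{thm}\label{student}
Let the errors have a $t(\nu)$ distribution with known scale and known $\nu>2$. Put $a_n^*=n^{-1/2}(\log\log n)^{\nu/2-1}$. There is an estimator $\rho^*$ with $\rho^*-\rho=O_p(a_n^*)$, uniformly under Assumptions \ref{aW} and \ref{am}. Conversely, for every $W$ satisfying Assumption \ref{aW},
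\[
\inf_{\check\rho}\ \sup_{|\rho|\le\bar\rho,\ \|m\|_\infty\le B}P(|\check\rho-\rho|\ge ca_n^*)\ge1/4 .
\]
Here the constants may also depend on the scale.
\end{thm}

\begin{proof}
After rescaling the data we may assume that the error density is $f_\nu$. This changes the bound on the means, which is harmless because Lemma \ref{prior} holds for every $B>0$.

\emph{Lower bound.} Let $U=\frac16\log\log n$ and $\Gamma(y)=\Lambda(y)1\{U^{-\nu}<|y|\le U\}$. By (\ref{levy}), (\ref{tail}) and the oddness of $\Lambda$,
\[
\int|\Gamma|\le C\log U,\qquad\|xf_\nu-\Gamma*f_\nu\|_*\le CU^{1-\nu/2}.
\]
The map $w=\tanh y$ sends the strip $|\operatorname{Im}y|<\pi/4$ conformally onto the unit disc. In this strip $\operatorname{Re}\{1+(x-y)^2\}\ge c\{1+(x-\operatorname{Re}y)^2\}$ for real $x$. Hence
\[
F_x(w)=\frac{f_\nu(x-y)}{f_\nu(x)\cosh y}
\]
is analytic on the disc and bounded uniformly in $x$.

Put $\tau=1-\tanh U\asymp e^{-2U}$ and $D=\lceil\tau^{-2}\rceil$. Take equally spaced nodes $-\tau/8=w_0<\dots<w_D=\tau/8$ with Lagrange polynomials $L_j$, and write $w_j=\tanh y_j$. For $|w|\le1-\tau$, Hermite's remainder formula on the circle of radius $1-\tau/8$ gives
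\[
\Big|F_x(w)-\sum_jL_j(w)F_x(w_j)\Big|\le\frac C\tau\left(\frac{1-7\tau/8}{1-\tau/4}\right)^{D+1}\le\frac C\tau e^{-1/(2\tau)}.
\]
Let $\gamma$ have mass $(\cosh y_j)^{-1}\int L_j(\tanh y)\cosh(y)\Gamma(y)\,dy$ at $y_j$. Then $\|\Gamma*f_\nu-\gamma*f_\nu\|_*=o(U^{1-\nu/2})$, and the support of $\gamma$ shrinks to zero. Since $|L_j|\le(8D/\tau)^D$ on $[-1,1]$, we have $\|\gamma\|\le\exp(e^{5U})\le n^{1/5}$. Lemma \ref{prior} with $\Delta_n=CU^{1-\nu/2}$ gives the lower bound.

\emph{Upper bound.} We use a corrected score in the manner of Stefanski \cite{stefanski}. Now let $U=B+2\log\log n$ and
\[
\kappa_1(x)=\exp\big(-e^{(U-x)/2}\big)-\exp\big(-e^{(U+x)/2}\big).
\]
On the real line $\kappa_1$ increases from $-1$ to $1$, and $|\kappa_1|\le1/n$ on $[-B,B]$. It is bounded by two in the strip $|\operatorname{Im}x|\le3$, and by $2\exp(-ce^{U/4})$ if also $|\operatorname{Re}x|\le U/2+1$. By Cauchy's estimates, its first two derivatives obey the same bounds, up to constants, at distance one inside these regions.

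The characteristic function $\varphi$ of $f_\nu$ is a multiple of $|\omega|^{\nu/2}\mathsf K_{\nu/2}(|\omega|)$, where $\mathsf K$ is the modified Bessel function. It is positive and H\"older of every order below $\nu$. The large-argument expansion of $\mathsf K$ shows that $1/\varphi$ and its derivatives are $O(e^{|\omega|})$ at infinity. So $1/\{\varphi(\omega)\cosh2\omega\}$ belongs to an $L^2$ Sobolev space of order greater than $(\nu+1)/2$. By the Cauchy--Schwarz inequality, it is the transform of a function $\zeta$ with $\int(1+|y|)^{\nu/2}|\zeta(y)|\,dy<\infty$. Define
\[
\kappa_2(x)=\int\zeta(y)\operatorname{Re}\kappa_1(x-y+2i)\,dy .
\]
The transform of $f_\nu*\zeta$ is $1/\cosh2\omega$. This is the Poisson kernel that recovers a bounded harmonic function, symmetric about the real axis, from its values on $\operatorname{Im}x=2$. Therefore
\begin{equation}\label{corrected}
\E\kappa_2(x+\eps)=\kappa_1(x).
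\end{equation}
The functions $\kappa_2,\kappa_2',\kappa_2''$ are bounded by $C$. Splitting the integral at $|y|=U/4$ shows that $|\kappa_2(x)|\le CU^{-\nu/2}$ for $|x|\le U/4$. Thus $\E\kappa_2^2(u_s)\le CU^{-\nu}$ for $s\in\cS$.

Let $T^*(r)=\av{z_s(r)\kappa_2(u_s(r))}$, and let $\rho^*$ minimize $|T^*(r)|$ over $|r-\tilde\rho|\le\delta_n$. By (\ref{corrected}), $\E T^*(\rho)=O(1/n)$. By local dependence, $\operatorname{Var}T^*(\rho)=O(U^{-\nu}/n)$.

For the slope, put $\Theta(x)=\E\,\eps\kappa_2(x+\eps)$. By (\ref{levy}) and (\ref{corrected}),
\[
\Theta(x)=\int\Lambda(y)\{\kappa_1(x+y)-\kappa_1(x)\}\,dy .
\]
Let $|x|\le B$. The integrand is nonnegative, and the range $y\ge2U$ gives $\Theta(x)\ge cU^{1-\nu}$. In the corresponding integral for $\Theta'(x)$, the range $|y|\le U/4$ contributes less than any power of $1/U$. The rest is $O(U^{-\nu})$, because $\Lambda$ is odd and $\int|\kappa_1'|=2$. Lemma \ref{ulln} now gives, uniformly in $|r-\rho|\le3\delta_n$,
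\begin{align*}
-\partial_rT^*(r)={}&\av{(WG)_{ss}\Theta(m_s)+\mu_sG_{ss}\Theta'(m_s)}\\
&+\av{(WGm)_s\kappa_1(m_s)+\E(z_sv_s)\kappa_1'(m_s)}+O_p(\delta_n^\theta).
\end{align*}
By (\ref{diag}), this is at least $cU^{1-\nu}$ with probability tending to one. Together with Theorem \ref{pilot}, it follows that $T^*(\rho^*)=0$ with probability tending to one, and that
\[
\rho^*-\rho=O_p\big(U^{\nu-1}U^{-\nu/2}n^{-1/2}\big)=O_p(a_n^*).\qedhere
\]
\end{proof}

With heavy tailed errors, then, inference about $\rho$ need not depend on how well a network or any other method fits $g$. The filtered data $(I-\hat\rho W)Y$ differ from $m+\boldsymbol\eps$ by $O_p(a_n)$ in root mean square, so $g$ can be studied afterwards as a regression problem.

These results have limits. They use in an essential way that the errors are identically distributed and independent of the means. They are also asymptotic: the constants in $K$ were chosen for the proofs, and we make no claim about performance at moderate sample sizes. Light tailed non-Gaussian errors, such as the Laplace distribution, are not covered.

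\end{document}
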